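\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\real}{Re}

\title{A short proof of Jawecki's error bound\\ for the Krylov approximation of $\varphi$-functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a dissipative matrix $A$, Jawecki bounded the error of the Krylov approximation to $\varphi_p(tA)v$ by a divided difference over the real parts of the Ritz values. A short proof of this bound is given. By the Cayley--Hamilton theorem, the error for the exponential is the last member of a chain of first-order differential equations whose coefficients are the Ritz values. The bound is the last member of the corresponding chain for their real parts. One induction compares the two chains, and integration in time covers all $\varphi$-functions. Neither the defect nor divided differences over complex nodes are needed. The argument also applies to non-dissipative matrices and non-orthogonal bases, and it yields the floating point version of the bound with unchanged constants.
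\end{abstract}

\section{Introduction}

\paragraph{Overview of prior work.}
Exponential integrators~\cite{HO10} require the vectors $\ee^{tA}v$ and $\varphi_p(tA)v$. For large sparse $A$ these are commonly computed by projection onto a Krylov subspace~\cite{DK89,Sa92,HL97}, and a computable error bound is needed to select the time step and the dimension of the subspace. Many such bounds start from the defect (residual) of the approximation~\cite{CM97,DGK98,BGH13,JL15}. Jawecki, Auzinger and Koch~\cite{JAK20} obtained in this way an explicit bound for dissipative $A$, and a sharper one when $A$ is also Hermitian. The main result of Jawecki~\cite[Theorem~4]{Ja20} contains both. It is restated in~\eqref{eq.main} below.

The proof in~\cite{Ja20} has five ingredients:
\begin{enumerate}[(i)]
\item an integral representation of the error in terms of the defect;
\item a formula for the corner entry of a function of a Hessenberg matrix as a divided difference over its eigenvalues~\cite{CM97};
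\item Sidje's expression for $\varphi$-functions through the exponential of an enlarged matrix~\cite{Si98};
\item an integration rule for divided differences, derived from the Opitz formula;
\item an inequality between divided differences over complex nodes and over their real parts~\cite{MNP84}, derived from the Hermite--Genocchi formula.
\end{enumerate}
We know of no different proof in the literature. The nearest alternative approach regards the Krylov approximation as interpolation at the Ritz values~\cite{Sa92} and writes its error as a divided difference with a matrix argument~\cite{EE06}. Kurbatov and Kurbatova~\cite{KK18} estimate interpolation remainders of this kind, again by the Hermite--Genocchi formula. They bound the integrand by its maximum and do not state~\eqref{eq.main}.

\paragraph{Overview of the present results.}
Section~\ref{sec.setting} fixes the notation. In Section~\ref{sec.proof} we prove the bound without any of (i)--(v). The idea is to apply $\chi(\dd/\dd t)$ to the error for the exponential, where $\chi$ is the characteristic polynomial of the Krylov Hessenberg matrix. This operator annihilates the Krylov approximation and leaves a known multiple of $\ee^{tA}v_{m+1}$, with $v_{m+1}$ the next basis vector. We then invert its linear factors one at a time. Each step needs only $|\ee^{s\lambda}|=\ee^{s\real\lambda}$.

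Combining the Cayley--Hamilton theorem with a chain of first-order equations is Putzer's method~\cite{Pu66} for computing a matrix exponential; see also~\cite{Le96}. Our contribution is to apply such a chain directly to the Krylov error and to its bound.

In~\cite[Theorem~4]{Ja20} round-off is assumed to be negligible, which there means that the terms containing the machine precision are dropped. Theorem~\ref{thm.main}(b) is this statement. In Section~\ref{sec.float} we deduce the version in which these terms are kept. Two elementary propositions are verified in Appendices~\ref{app.krylov} and~\ref{app.dd}.

\section{Problem setting and Krylov approximation}\label{sec.setting}

Let $A\in\C^{n\times n}$, $0\neq v\in\C^n$, and $\varphi_p(z)=\sum_{k\geq0}z^k/(k+p)!$ for $p\in\N_0$, so that $\varphi_0=\exp$. The series shows that
\begin{equation}\label{eq.phi}
\int_0^t s^{p}\varphi_{p}(sz)\,\dd s=t^{p+1}\varphi_{p+1}(tz),
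\qquad
\varphi_p(z)=\frac1{p!}+z\,\varphi_{p+1}(z),
\end{equation}
also with a matrix in place of $z$. The logarithmic norm $\mu_2(A)$ is the largest eigenvalue of $(A+A^\ast)/2$, and $A$ is called dissipative if $\mu_2(A)\leq0$. Solutions of $u'=Au$ satisfy $(\|u\|_2^2)'=2\real u^\ast Au\leq2\mu_2(A)\|u\|_2^2$, hence
\begin{equation}\label{eq.lognorm}
\|\ee^{sA}\|_2\leq\ee^{s\mu_2(A)},\qquad s\geq0.
\end{equation}

\paragraph{The Krylov propagator and its error.}
In exact arithmetic, $m\geq1$ steps of the Arnoldi method produce $V_m\in\C^{n\times m}$, $v_{m+1}\in\C^n$, numbers $\beta>0$ and $h_{m+1,m}\geq0$, and an upper Hessenberg matrix $H_m\in\C^{m\times m}$ with positive subdiagonal, such that
\begin{equation}\label{eq.arnoldi}
AV_m=V_mH_m+h_{m+1,m}v_{m+1}e_m^\ast,\qquad v=\beta V_me_1 .
\end{equation}
Here $e_j$ is the $j$-th unit vector. The Arnoldi vectors are orthonormal, but we do not include this property in assumption~\eqref{eq.arnoldi}. The Krylov propagator $\beta V_m\varphi_p(tH_m)e_1$ has the error
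\[
l_{p,m}(t)=\beta V_m\varphi_p(tH_m)e_1-\varphi_p(tA)v .
\]
Let $\lambda_1,\ldots,\lambda_m$ be the eigenvalues of $H_m$ (the Ritz values), repeated according to algebraic multiplicity, and put
\[
\xi_j=\real\lambda_j,\qquad
\gamma_m=\prod_{j=1}^{m-1}(H_m)_{j+1,j},\qquad
c_m=\beta h_{m+1,m}\gamma_m .
\]

\paragraph{Divided differences.}
For an entire function $f$ we write $f_t(z)=f(tz)$. The divided difference of $f$ over nodes $x_0,\ldots,x_k$, which may coincide, is
\begin{equation}\label{eq.dd}
f[x_0,\ldots,x_k]=\frac1{2\pi\ii}\oint_{|z|=R}\frac{f(z)\,\dd z}{(z-x_0)\cdots(z-x_k)},
\qquad R>\max_j|x_j|,
\end{equation}
see~\cite{Bo05}. It is symmetric in the nodes and linear in $f$, and $f[x_0]=f(x_0)$. Derivatives and integrals of $f_t[x_0,\ldots,x_k]$ with respect to $t$ can be taken inside~\eqref{eq.dd}.

\section{The a posteriori error bound for the Krylov propagator}\label{sec.proof}

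We need two familiar facts. The first is the polynomial exactness of the Krylov approximation~\cite{DK89,Sa92}, together with its error in degree $m$; cf.~\cite[proof of Proposition~1]{JAK20}. The second is essentially the Leibniz rule for a linear factor.

\begin{proposition}\label{prop.poly}
Assume~\eqref{eq.arnoldi}. For a polynomial $q$,
\[
q(A)v-\beta V_mq(H_m)e_1=
\begin{cases}
0&\text{if $\deg q<m$,}\\
c_mv_{m+1}&\text{if $q$ is monic of degree $m$.}
\end{cases}
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app.krylov}.
\end{proof}

\begin{proposition}\label{prop.dd}
Let $k\geq1$ and $F(z)=a+(z-x_k)f(z)$, with $a\in\C$ and $f$ entire. Then $F[x_0,\ldots,x_k]=f[x_0,\ldots,x_{k-1}]$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app.dd}.
\end{proof}

Part~(b) of the following theorem is~\cite[Theorem~4]{Ja20}.

\begin{theorem}\label{thm.main}
Assume~\eqref{eq.arnoldi}, and let $p\in\N_0$ and $t>0$.
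\begin{enumerate}[(a)]
\item If $\kappa\geq0$ and $\mu\in\R$ satisfy $\|\ee^{sA}v_{m+1}\|_2\leq\kappa\,\ee^{s\mu}$ for $s\in[0,t]$, then
\begin{equation}\label{eq.general}
\|l_{p,m}(t)\|_2\leq\kappa\,c_m\,(\varphi_p)_t[\mu,\xi_1,\ldots,\xi_m].
\end{equation}
\item If $\mu_2(A)\leq0$ and $\|v_{m+1}\|_2=1$, then
\begin{equation}\label{eq.main}
\|l_{p,m}(t)\|_2\leq\beta h_{m+1,m}\gamma_m\,t\,(\varphi_{p+1})_t[\xi_1,\ldots,\xi_m].
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $k=0,\ldots,m$ let $\omega_k(z)=\prod_{j=k+1}^m(z-\lambda_j)$ and
\[
g_k(s)=\beta V_m\ee^{sH_m}\omega_k(H_m)e_1-\ee^{sA}\omega_k(A)v,
\qquad
G_k(s)=\exp_s[\mu,\xi_1,\ldots,\xi_k].
\]
We show by induction on $k$ that $\|g_k\|_2\leq\kappa c_mG_k$ on $[0,t]$.

The Cayley--Hamilton theorem gives $\omega_0(H_m)=0$, so $g_0(s)=-c_m\ee^{sA}v_{m+1}$ by Proposition~\ref{prop.poly}. Since $G_0(s)=\ee^{s\mu}$, the case $k=0$ is the hypothesis. For $1\leq k\leq m$,
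\begin{equation}\label{eq.chains}
\begin{aligned}
g_k'-\lambda_kg_k&=g_{k-1},&\qquad g_k(0)&=0,\\
G_k'-\xi_kG_k&=G_{k-1},& G_k(0)&=0.
\end{aligned}
\end{equation}
The first line follows from $(z-\lambda_k)\omega_k=\omega_{k-1}$ and from Proposition~\ref{prop.poly}, as $\deg\omega_k<m$. The second line is Proposition~\ref{prop.dd} for $F(z)=(z-\xi_k)\ee^{sz}$ and for $F=1$. Solving both equations and using the induction hypothesis, we obtain
\[
\|g_k(s)\|_2
=\Big\|\int_0^s\ee^{(s-\sigma)\lambda_k}g_{k-1}(\sigma)\,\dd\sigma\Big\|_2
\leq\kappa c_m\int_0^s\ee^{(s-\sigma)\xi_k}G_{k-1}(\sigma)\,\dd\sigma
=\kappa c_mG_k(s).
\]
This completes the induction. As $\omega_m=1$, the case $k=m$ reads
\[
\|l_{0,m}(s)\|_2\leq\kappa c_m\exp_s[\mu,\xi_1,\ldots,\xi_m],\qquad s\in[0,t].
\]
By~\eqref{eq.phi}, $p$-fold integration from $0$ turns $l_{0,m}(s)$ into $s^pl_{p,m}(s)$ and $\exp_s$ into $s^p(\varphi_p)_s$. The triangle inequality for integrals now gives~\eqref{eq.general}.

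(b) By~\eqref{eq.lognorm} we may take $\kappa=1$ and $\mu=0$. Proposition~\ref{prop.dd}, applied to $\varphi_p(tz)=1/p!+z\,t\varphi_{p+1}(tz)$, removes the node $0$:
\begin{equation}\label{eq.zeronode}
(\varphi_p)_t[0,\xi_1,\ldots,\xi_m]=t\,(\varphi_{p+1})_t[\xi_1,\ldots,\xi_m].
\end{equation}
Thus~\eqref{eq.general} becomes~\eqref{eq.main}.
\end{proof}

\begin{remark}
The second line of~\eqref{eq.chains} is the differential form of the known fact that divided differences of the exponential are convolutions of exponentials; see for instance~\cite{ZEBHB25}. It shows that $G_k(s)$ is positive and strictly increasing in $\mu$ for $s>0$. So if $\mu_2(A)<0$ and $c_m>0$, the choice $\mu=\mu_2(A)$ in~\eqref{eq.general} strictly improves~\eqref{eq.main}. The same choice covers $\mu_2(A)>0$. The logarithmic norm plays a similar role in the defect-based bounds of~\cite{BGH13,JL15}.
\end{remark}

The bound of~\cite[Theorems~1 and~2]{JAK20}, which requires no eigenvalues, also follows from~\eqref{eq.chains}.

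\begin{corollary}\label{cor.cheap}
For the Arnoldi method in exact arithmetic and $\mu_2(A)\leq0$,
\[
\|l_{0,m}(t)\|_2\leq c_m\frac{t^m\ee^{t\mu_2(A)}}{m!},
\qquad
\|l_{p,m}(t)\|_2\leq c_m\frac{t^m}{(m+p)!},\quad p\in\N_0 .
\]
\end{corollary}
\begin{proof}
Take $\kappa=1$ and $\mu=\mu_2(A)$. By orthonormality each $\lambda_j$ is a Rayleigh quotient of $A$, so $\xi_j\leq\mu$. Induction in~\eqref{eq.chains} then gives $G_k(s)\leq s^k\ee^{s\mu}/k!$, which proves the first bound. For the second, use $\ee^{s\mu}\leq1$ and integrate $p$ times.
\end{proof}

\begin{remark}
For $p=0$, \cite[Corollary~4]{Ja20} states the first bound with $\max_j\xi_j$ in place of $\mu_2(A)$. That version does not hold in general. For $A=\operatorname{diag}(0,-2)$, $v=(1,1)^\ast/\sqrt2$ and $m=1$ we have $\xi_1=-1$ and $c_1=1$. The claimed bound is then $t\ee^{-t}$, whereas the error norm tends to $1/\sqrt2$ as $t\to\infty$. Theorem~4 of~\cite{Ja20} is not affected.
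\end{remark}

\section{The error bound in floating point arithmetic}\label{sec.float}

We adopt the round-off model of~\cite[Section~2]{Ja20}, with machine precision $\varepsilon$. The matrix $H_m$ is still upper Hessenberg with positive subdiagonal and $v=\beta V_me_1$, but now
\begin{equation}\label{eq.float}
\begin{gathered}
AV_m=V_mH_m+h_{m+1,m}v_{m+1}e_m^\ast+U_m,\\
\|U_m\|_2\leq C_1\varepsilon\|A\|_2,\qquad\|v_{m+1}\|_2\leq1+C_2\varepsilon .
\end{gathered}
\end{equation}
The quantities $l_{p,m}$, $\xi_j$ and $c_m$ refer to the computed data. Since Theorem~\ref{thm.main}(a) needs no orthogonality, we can absorb $U_m$ into a block triangular matrix, in the manner of Van Loan~\cite{VL78}.

\begin{theorem}\label{thm.float}
Assume~\eqref{eq.float}, and let $p\in\N_0$ and $t>0$. With $\kappa_1=\max_{s\in[0,t]}\|\ee^{sA}\|_2$ and $\kappa_2=\max_{s\in[0,t]}\|\ee^{sH_m}\|_2$,
\[
\|l_{p,m}(t)\|_2\leq(1+C_2\varepsilon)\kappa_1c_m\,t\,(\varphi_{p+1})_t[\xi_1,\ldots,\xi_m]
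+C_1\varepsilon\|A\|_2\frac{\beta\kappa_1\kappa_2t}{(p+1)!}.
\]
\end{theorem}

\begin{proof}
The data
\[
\widetilde A=\begin{pmatrix}H_m&0\\-U_m&A\end{pmatrix},\quad
\widetilde V_m=\begin{pmatrix}I\\V_m\end{pmatrix},\quad
\widetilde v_{m+1}=\begin{pmatrix}0\\v_{m+1}\end{pmatrix},\quad
\widetilde v=\begin{pmatrix}\beta e_1\\v\end{pmatrix}
\]
satisfy~\eqref{eq.arnoldi} exactly, with the same $H_m$, $h_{m+1,m}$ and $\beta$. Put $r(s)=\beta\int_0^s\ee^{(s-\sigma)A}U_m\ee^{\sigma H_m}e_1\,\dd\sigma$. Solving the block triangular system $u'=\widetilde Au$ gives
\[
\ee^{s\widetilde A}\widetilde v_{m+1}=\begin{pmatrix}0\\\ee^{sA}v_{m+1}\end{pmatrix},
\qquad
\beta\widetilde V_m\ee^{sH_m}e_1-\ee^{s\widetilde A}\widetilde v
=\begin{pmatrix}0\\l_{0,m}(s)+r(s)\end{pmatrix}.
\]
Hence Theorem~\ref{thm.main}(a) applies to these data with $\mu=0$ and $\kappa=(1+C_2\varepsilon)\kappa_1$. Together with $\|r(s)\|_2\leq\beta\kappa_1\kappa_2\|U_m\|_2\,s$, its case $p=0$ yields
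\[
\|l_{0,m}(s)\|_2\leq\kappa c_m\exp_s[0,\xi_1,\ldots,\xi_m]+C_1\varepsilon\|A\|_2\,\beta\kappa_1\kappa_2\,s,
\qquad s\in[0,t].
\]
Integrate $p$ times as before, divide by $t^p$, and use~\eqref{eq.zeronode}.
\end{proof}

The round-off terms are exactly those of~\cite[Theorem~1(b)]{Ja20}. For dissipative $A$ we have $\kappa_1=1$, and dropping the terms with $\varepsilon$ leaves~\eqref{eq.main}.

\section{Conclusions and outlook}

The Krylov error and Jawecki's bound arise from two chains of first-order equations, with coefficients $\lambda_k$ and $\real\lambda_k$ respectively. Comparing them proves the bound for every $p\in\N_0$, with no special treatment of multiple Ritz values, and the floating point case reduces to the exact one. For the accuracy of the bound and for numerical experiments we refer to~\cite{Ja20}.

The proof of Theorem~\ref{thm.main}(a) is valid in any vector norm and uses only~\eqref{eq.arnoldi}. It therefore also applies to variants of the Arnoldi method that give up orthogonality but keep this relation. We have not examined how tight the bound is for such methods.

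\appendix

\section{Polynomials in the Krylov subspace}\label{app.krylov}

\begin{proof}[Proof of Proposition~\ref{prop.poly}]
Let $d_k=A^kv-\beta V_mH_m^ke_1$. By~\eqref{eq.arnoldi},
\[
d_0=0,\qquad d_{k+1}=Ad_k+\beta h_{m+1,m}(e_m^\ast H_m^ke_1)\,v_{m+1}.
\]
Since $H_m$ is upper Hessenberg, $e_m^\ast H_m^ke_1$ is $0$ for $k<m-1$ and $\gamma_m$ for $k=m-1$. Hence $d_0=\dots=d_{m-1}=0$ and $d_m=c_mv_{m+1}$. The claim follows by linearity in $q$.
\end{proof}

\section{A cancellation rule for divided differences}\label{app.dd}

\begin{proof}[Proof of Proposition~\ref{prop.dd}]
Insert $F$ into~\eqref{eq.dd}. The contribution of $a$ is independent of $R$ and is $\mathcal O(R^{-k})$ as $R\to\infty$, so it vanishes. In the remaining term the factor $z-x_k$ cancels.
\end{proof}

\end{document}
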